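# Superlinear Convergence in Entropic Optimal Transport Costs a Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. (2024) asked whether entropic optimal transport can be solved with the iteration count of Newton's method at the $O(n^2)$ cost per iteration of the Sinkhorn algorithm. For local convergence, and up to factors $n^{o(1)}$, we show that this is possible if and only if the exponent $\omega$ of matrix multiplication equals $2$. Any procedure that turns a small error $t$ into $o(t)$ needs $\Omega(n^\omega)$ operations, and a Newton step attains this exponent. The bound holds for every pair of positive marginals and every cost matrix satisfying an explicit arithmetic condition. Random costs and random point clouds, even on a line, satisfy it almost surely. The procedure may use exponentials, logarithms, comparisons and unlimited precomputation on the cost matrix and the marginals. The proof uses Ax's theorem to make the entries of the optimal plan independent variables, and then finds a matrix product among the quantities that the procedure inverts.

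## 1 Introduction

Entropic regularization is a standard way to compute optimal transport in machine learning (Cuturi, 2013). Given a cost matrix $C\in\mathbb R^{n\times n}$, positive probability vectors $r,c$ and a parameter $\eta>0$, one solves
$$\min_{P\mathbf 1=r,\ P^\top\mathbf 1=c}\ C\cdot P+\frac1\eta\sum_{ij}P_{ij}\log P_{ij}.$$
The dual problem is to maximize, over $z=(x,y)$, the concave potential
$$f(z)=-\frac1\eta\sum_{ij}\exp\big(\eta(x_i+y_j-C_{ij})-1\big)+r\cdot x+c\cdot y .$$
The Sinkhorn algorithm spends $O(n^2)$ operations per iteration and converges linearly. Newton's method converges quadratically near the optimum, but each step solves a dense linear system (Brauer et al., 2017). Tang et al. (2024) posed the following question.

> Can one method combine Newton's iteration count with Sinkhorn's cost per iteration?

They proposed the Sinkhorn-Newton-Sparse (SNS) algorithm, which thresholds the Hessian. They proved that the Hessian is approximately sparse for large $\eta$, and conjectured from experiments that SNS converges super-exponentially.

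**The price of a superlinear step.** Newton's method turns an error $t$ into $o(t)$ with an amount of work that does not depend on $t$. We determine how much work this takes for any method. The hard instances are described by a simple condition.

**Definition 1** (Nonresonance). $C$ is *nonresonant* if $C\cdot\Theta\ne0$ for every nonzero integer matrix $\Theta$ with zero row and column sums. Equivalently, the $(n-1)^2$ numbers $C_{ij}+C_{nn}-C_{in}-C_{nj}$, $i,j<n$, are linearly independent over $\mathbb Q$.

The same condition, restricted to matrices $\Theta$ with four entries $\pm1$, is the hypothesis of Theorem 3 of Tang et al.

> **Theorem** (Informal version of Theorem 1). Fix any nonresonant $C$ and any positive $r,c$. A procedure with $o(n^\omega)$ operations, even one designed for these data, reduces a small error by at most a constant factor. This holds for all but finitely many $\eta$ and almost every direction of the error.

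**Contributions.** First, we show that a superlinear step costs $n^{\omega+o(1)}$ operations. If iteration counts are compared from the same starting point, the question above is therefore equivalent to $\omega=2$. Second, the bound holds for individual cost matrices, including low-dimensional geometric ones, although the procedure then has only $2n+1$ inputs. Third, we give a method for proving such bounds in the presence of exponentials, logarithms and limits. We also record an elementary proof that the SNS step is not superlinear, whatever the value of $\omega$.

**Notation.** Let $\zeta=(\mathbf 1,-\mathbf 1)\in\mathbb R^{2n}$ and $E=\zeta^\perp$. We write $\|z\|$ for the Euclidean norm of the projection of $z$ onto $E$, $H^+$ for the pseudoinverse, and $\nabla^3$ for the tensor of third derivatives. One has $2\le\omega<2.372$ (Alman et al., 2025), and a recent preprint claims $\omega\le9/4$ (OpenAI, 2026).

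## 2 Related literature

**Sparse Newton methods.** Tang and Qiu (2024) obtain quadratic convergence by letting the sparsification error tend to zero, so their Hessians eventually fill in. Wu et al. (2025) and Pan et al. (2026) use sparse Newton steps inside proximal schemes. Chhaibi et al. (2025) improve the linear rate by Newton steps in a few slow modes. These works analyze particular algorithms, whereas our bound concerns all algorithms in the model of Section 3.

**Finite accuracy.** The Hessian is a graph Laplacian up to signs. Any fixed local contraction factor is therefore available in nearly quadratic time (Spielman and Teng, 2004). Cohen et al. (2017) and Chen et al. (2022) give global algorithms with polylogarithmic dependence on the accuracy. Their cost grows with the number of digits gained.

**Lower bounds in linear algebra.** Baur and Strassen (1983) and Bürgisser et al. (1991) show that the determinant and several other problems are as hard as matrix multiplication. For linear systems, Bafna and Vyas (2021) prove hardness under a conjecture on computing rank, and Dereziński et al. (2026) count matrix-vector products.

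The closest work is Andrews (2022), which builds on Andrews and Forbes (2022). It shows that every nonzero multiple of the generic determinant is as hard as matrix multiplication. This applies to an exact rational solver for generic linear systems, through its denominator. In our problem the matrix moves along a single transcendental curve, the solution appears only in a limit, and the program is not rational, so it has no such denominator. Appendix B adapts their idea of degenerating a polynomial to a product of principal minors.

**Exponentials and logarithms.** Grigoriev and Vorobjov (1996) prove lower bounds for decision trees with these operations by counting faces of polyhedra. Appendix A draws instead on the exp-log expansions of Richardson et al. (1996), and on the separation of dependent from independent exponentials in Risch (1979). Bounding complexity through low-order Taylor terms goes back to Strassen (1973).

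## 3 Variational form and model of computation

Let $P(z)_{ij}=\exp(\eta(x_i+y_j-C_{ij})-1)$. Then
$$\nabla f=(r-P\mathbf 1,\ c-P^\top\mathbf 1),\qquad \nabla^2f=-\eta H(P),\qquad H(P)=\begin{bmatrix}\operatorname{diag}(P\mathbf 1)&P\\P^\top&\operatorname{diag}(P^\top\mathbf 1)\end{bmatrix}.$$
For positive $P$, the matrix $H(P)$ is positive semidefinite with kernel $\mathbb R\zeta$. The potential is constant along $\zeta$ and has a unique maximizer $z^\star(\eta)\in E$, which is analytic in $\eta$. Put $P^\star=P(z^\star)$. Near $z^\star$, the optimality gap $f(z^\star)-f(z)$ is comparable to $\|z-z^\star\|^2$.

**Definition 2** (Program). A *program* is a finite tree of instructions on real numbers. Forming an affine combination with real coefficients is free, and so is branching on a sign. Multiplication, division, $\exp$, $\log$ and fixed real powers of positive numbers cost one unit each. The *cost* of the program is the largest cost of a path. An undefined operation counts as an infinite error.

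The tree and its constants may depend arbitrarily on $(C,r,c)$. Sorting, thresholding and sparse data structures are free. Any fixed number of Sinkhorn, conjugate gradient, quasi-Newton or line search steps forms a program, whatever is remembered between the steps. In upper bounds we count all operations.

Rounding to integers is excluded. At unit cost it would allow integer matrices to be multiplied in $O(n^2)$ operations (Lürwer-Brüggemeier and Ziegler, 2008).

## 4 Main result

**Theorem 1.** *Let $n\ge100$, let $C$ be nonresonant, and let $r,c$ be positive probability vectors. Let $\Phi(\eta,z)\in\mathbb R^{2n}$ be computed by a program of cost less than $n^\omega/1500$. Then, for all but finitely many $\eta>0$ and almost every $v\in E$,*
$$\liminf_{t\to0^+}\frac{\|\Phi(\eta,z^\star(\eta)+tv)-z^\star(\eta)\|}{t}>0 .$$

The exceptional values of $\eta$ cannot be removed, since a program can store $z^\star(\eta)$ for finitely many of them.

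**Complexity of the Newton step.** The map $z\mapsto z+\eta^{-1}(H+\zeta\zeta^\top)^{-1}\nabla f$ has error $O(t^2)$. It takes $n^{\omega+o(1)}$ operations (Bunch and Hopcroft, 1974), so the exponent in Theorem 1 is optimal.

**Corollary 1.** *Let $C,r,c$ be as in Theorem 1. Consider a method that uses at most $S$ operations per iteration, initialization included. Suppose that, for every $\eta$, starting point and $\epsilon$, it reaches gap $\epsilon$ in at most $K$ times as many iterations as Newton's method. Then $KS\ge n^\omega/1500$. In particular, $K=n^{o(1)}$ and $S=n^{2+o(1)}$ are achievable together if and only if $\omega=2$.*

*Proof.* From $z^\star+tv$, one Newton step reaches gap $O(t^4)$. If $KS<n^\omega/1500$, apply Theorem 1 to each of the first $K$ iterates. For suitable $\eta$ and $v$, all of them have gap $\Omega(t^2)$, a contradiction. If $\omega=2$, Newton's method itself qualifies. ∎

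**Thresholded Hessians.** The SNS step can be treated without any assumption on $C$ or $\omega$. Let $M(z)$ be $H(P(z))$ with its off-diagonal entries below $\rho$ set to zero, and let $\Delta z=\eta^{-1}M^{-1}\nabla f$.

**Proposition 1.** *Let $n\ge2$, and suppose $\rho$ exceeds some entry of $P^\star$ and equals none. For almost every $v\in E$, and $z=z^\star+tv$, one has $\inf_\alpha\|z+\alpha\Delta z-z^\star\|=\Omega(t)$ as $t\to0^+$.*

*Proof.* Evaluate $M$ and $H$ at $z^\star$. Every component of the retained graph meets a deleted edge, so $M$ is positive definite. Hence $M^{-1}H$ induces an invertible map on $\mathbb R^{2n}/\mathbb R\zeta$. Since $\Delta z=-tM^{-1}Hv+O(t^2)$, the claim holds for every $v\neq0$ that is not an eigenvector of this map.

It remains to show that the map is not a scalar $\lambda$. If it were, $H-\lambda M$ would have rank at most one. For $\lambda\neq1$, its upper left block has rank $n$. For $\lambda=1$, it is a nonzero symmetric matrix with zero diagonal, so it has rank at least two. ∎

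**Scope.** Theorem 1 concerns the order of local convergence. The contraction factor that it shows to be positive can be extremely small, which is consistent with the speed of SNS at machine precision. The theorem does not exclude a method that pays $n^\omega$ once, after seeing $\eta$, and then iterates cheaply. Nor does it bound the cost of reaching a prescribed accuracy from a cold start.

## 5 Complexity analysis of a superlinear step

Over a field of characteristic zero, a three-way tensor has *border rank* at most $R$ if it satisfies every polynomial equation over $\mathbb Q$ satisfied by all sums of $R$ rank-one tensors. This property is preserved by limits, by linear substitutions in each argument, and by passage from a valuation ring to a residue field of characteristic zero. Border rank is at least the rank of any flattening. The tensor of $m\times m$ matrix multiplication has border rank at least $m^\omega$ (Bini, 1980).

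**Definition 3** (Tower). Let $s$ be a tuple of indeterminates and $F\in\mathbb R(s)$. A *tower* for $F$ is a sequence of nonzero elements $g_1,\dots,g_J$ of an algebraic extension of $\mathbb R(s)$, together with rings $\mathcal R_0=\mathbb R[s],\mathcal R_1,\dots,\mathcal R_J$, such that:

- $g_j\in\mathcal R_{j-1}$;
- $\mathcal R_j$ is generated over $\mathcal R_{j-1}$ by rational powers of $g_j$, positive and negative;
- $F\in\mathcal R_J$.

The tower has *weight* at most $R$ if $\nabla^3\log\prod_jg_j^{q_j}$ has border rank at most $R$ for all $q\in\mathbb Z^J$.

**From programs to towers.** Let $U$ be an open Euclidean ball. In Theorem 2 and Appendix A, a *function* is a real function of $(a,t)$, defined for each $a\in U$ and all sufficiently small $t>0$. Limits are taken as $t\to0^+$, pointwise in $a$, and are denoted by a bar.

**Theorem 2.** *Let $w=(w_1,\dots,w_k)$ be functions with analytic limits. Let $p_1,\dots,p_k$ be functions such that each $p_i$ is affine in $(a,w)$, each $e^{p_i}$ is affine in $(ta,w)$, and $\bar p_1,\dots,\bar p_k$ are $\mathbb Q$-linearly independent modulo constants. Let $F(a,W)$ be a rational function whose denominator does not vanish on the graph of $\bar w$. Suppose the output of a program of cost $S'$, on inputs $(a,w,t)$, tends to $F(a,\bar w(a))$ for every $a\in U$. Then:*

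1. *After finitely many variables are appended to $W$, $F$ has a tower of weight at most $2(k+3S')$.*
2. *If $k_0$ of the functions $e^{p_i}$ are coordinates of $w$, the block $\partial_W\partial_a\partial_aF$ of $\nabla^3F$ has border rank at most $2(k-k_0+3S')$.*

**From towers to matrix multiplication.**

**Theorem 3.** *Let $F\in\mathbb R(s)$, and let $\iota$ be an affine map from symmetric $N\times N$ matrices to $s$-space. Suppose that the denominator of $F$ does not vanish identically on the image of $\iota$, and that $F(\iota(A))=2(A^{-1})_{NN}$. If $F$ has a tower of weight at most $R$, then $R\ge\lfloor N/3\rfloor^\omega$.*

These two theorems are proved in Appendices A and B.

*Proof of Theorem 1.* Let $S$ be the cost of the program, and put $N=n-1$.

**Step 1: uniformity.** Let $\psi(\eta,v,t)$ be the minimum of $1$ and the ratio in the theorem. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use monotonicity, cell decomposition and the fibre dimension formula for such structures (van den Dries, 1998, Chapters 3 and 4).

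The limit of $\psi$ as $t\to0^+$ exists. Suppose that the definable set of $(\eta,v)$ where this limit is zero has empty interior. Then its fibre over all but finitely many $\eta$ has dimension less than $\dim E$, hence measure zero, and we are done.

So assume that this set has interior. We will show $S\ge n^\omega/1500$. The function $\sup_{0<t\le\delta}\psi(\eta,v,t)$ is definable and monotone in $\delta$. By cell decomposition, it is continuous on $B\times(0,\delta_0)$ for some closed ball $B$ in the set and some $\delta_0>0$. By Dini's theorem, $\psi\to0$ uniformly on $B$.

**Step 2: the step solves the Hessian system in the limit.** For $a=(\eta,b)$ with $b\in E$, define $z(a,t)\in E$ by $\nabla f(z)=-tb$. By the inverse function theorem,
$$z(a,t)=z^\star+t\eta^{-1}H(P^\star)^+b+O(t^2).$$
Choose a ball $U$ on which $(\eta,\eta^{-1}H(P^\star)^+b)$ lies in the interior of $B$. Put $u=\eta z(a,t)$. Step 1 gives
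$$\frac{b\cdot\big(u-\eta\,\Phi(\eta,u/\eta)\big)}{t}\longrightarrow F(b,P^\star(\eta)),\qquad F(b,P):=b^\top(H(P)+\zeta\zeta^\top)^{-1}b. \tag{1}$$
The left side is computed from $(a,u,t)$ at cost $S'=S+6n+1$. We regard $F$ as a rational function of $b$ and of the $N^2$ free entries $P_{ij}$, $i,j<n$, of a matrix with marginals $r,c$.

Let $w$ consist of the $2n-1$ coordinates of $u\in E$ and the entries $P_{ij}(z(a,t))$ with $i,j<n$. These are $k=n^2$ functions. The $n^2$ functions $p_{ij}=\log P_{ij}(z(a,t))$ are affine in $(\eta,u)$. Their exponentials are affine in $(tb,w)$, because $P(z(a,t))$ has marginals $(r,c)+tb$.

**Step 3: independence.** For $i,j<n$,
$$\frac{P^\star_{ij}P^\star_{nn}}{P^\star_{in}P^\star_{nj}}=\exp\big(-\eta(C_{ij}+C_{nn}-C_{in}-C_{nj})\big).$$
By nonresonance, distinct monomials in these $N^2$ functions of $\eta$ are exponentials with distinct rates. The functions are therefore algebraically independent over $\mathbb R$, and hence so are the $N^2$ free entries of $P^\star(\eta)$.

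Suppose $\sum q_{ij}\log P^\star_{ij}$ is constant, with integers $q_{ij}$. Then $\prod P_{ij}^{q_{ij}}$ is constant on the whole affine space of matrices with marginals $r,c$. For $n\ge3$, the entries are nonconstant and pairwise nonproportional affine functions on that space. Unique factorization gives $q=0$. Thus Theorem 2 applies to (1), with $k=n^2$ and $k_0=N^2$.

**Step 4: a quadratic bound.** Let $\delta P$ have zero row and column sums. The derivative of $F$ along $\delta P$ is the quadratic form $b\mapsto-2x^\top\delta P\,y$, where $(x,y)=H^+b$. This form determines $\delta P$. So $\partial_P\partial_b\partial_bF$ has a flattening of rank $N^2$, and part 2 of Theorem 2 gives
$$(n-1)^2\le6S+40n+4 .$$
For $n\ge100$, it follows that $n^2\le12S$.

**Step 5: the bound $n^\omega$.** Let $D_r=\operatorname{diag}(r)$ and $D_c=\operatorname{diag}(c)$. Let the columns of $V_r,V_c\in\mathbb R^{n\times N}$ be orthonormal bases of $(\sqrt r)^\perp$ and $(\sqrt c)^\perp$. For symmetric $A$, define $\iota(A)$ by
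$$P=rc^\top+D_r^{1/2}V_r(A-I)V_c^\top D_c^{1/2},\qquad b=(D_r^{1/2}V_re_N,\ D_c^{1/2}V_ce_N),$$
with all other variables zero. This $P$ has marginals $r,c$. It is positive at $A=I$, so the denominator of $F$ is nonzero there. For every $\xi\in\mathbb R^N$,
$$H(P)\,(D_r^{-1/2}V_r\xi,\ D_c^{-1/2}V_c\xi)=(D_r^{1/2}V_rA\xi,\ D_c^{1/2}V_cA\xi).$$
Taking $\xi=A^{-1}e_N$ gives $F(\iota(A))=2(A^{-1})_{NN}$. Theorems 2 and 3 now yield
$$\lfloor N/3\rfloor^\omega\le2n^2+6S+36n+6\le 3n^2+6S\le42S .$$
Since $\lfloor N/3\rfloor\ge0.32n$ and $\omega\le3$, the left side is at least $n^\omega/31$. Hence $S\ge n^\omega/1302$, contrary to the hypothesis. ∎

## 6 Examples

**Random assignment.** Independent uniform costs, as in the first experiment of Tang et al., are nonresonant almost surely. Theorem 1 then applies with uniform marginals and for all sufficiently large $\eta$. Approximate sparsity of the Hessian therefore does not lower the exponent.

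**Point clouds.** Let $C_{ij}=|\xi_i-\xi'_j|^p$, where the points of $\mathbb R^d$ have a joint density, the norm is Euclidean, $p>0$ and $(p,d)\ne(1,1)$. Away from coinciding points, $C\cdot\Theta$ is analytic in the points. Its mixed derivative in $\xi_i$ and $\xi'_j$ is $\Theta_{ij}$ times a nonzero matrix. Each $\Theta\neq0$ thus gives a null zero set, and $C$ is nonresonant almost surely.

For an explicit example, take $d=1$ and $p=2$, and let the $2n$ points be square roots of distinct primes. Then $C\cdot\Theta=-2\sum\Theta_{ij}\xi_i\xi_j'\neq0$, because square roots of distinct squarefree integers are independent over $\mathbb Q$.

**Pixel grids.** Grid costs are resonant, and they admit faster steps. For the $\ell_1$ cost on a planar grid, $\exp(-\eta C)$ is applied to a vector in $O(n)$ operations (Liao et al., 2022). Conjugate gradients terminate within $2n$ iterations, so an exact Newton step costs $O(n^2)$. For any translation-invariant grid cost, the fast Fourier transform gives $O(n^2\log n)$; Brauer et al. (2017) point out this convolution structure. So if $\omega>2$, some hypothesis on $C$ is necessary in Theorem 1.

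## 7 Conclusion

For every nonresonant cost matrix, Newton's method has the optimal exponent among superlinear steps for entropic optimal transport. A step of cost $O(n^2)$ that is superlinear on an interval of $\eta$, for just one nonresonant instance of each size, would imply $\omega=2$.

Two questions remain. One is whether the bound survives unlimited precomputation on $\exp(-\eta C)$, with only the marginals varying. The other is how small the contraction factor can be at a given cost between $n^2$ and $n^\omega$.

## References

- Alman, Duan, Vassilevska Williams, Xu, Xu, Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
- Andrews. On matrix multiplication and polynomial identity testing. FOCS, 2022. arXiv:2208.01078.
- Andrews, Forbes. Ideals, determinants, and straightening. STOC, 2022.
- Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Bafna, Vyas. Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210, 2021.
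- Baur, Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
- Bini. Relations between exact and approximate bilinear algorithms. *Calcolo* 17, 1980.
- Brauer, Clason, Lorenz, Wirth. A Sinkhorn-Newton method for entropic optimal transport. arXiv:1710.06635, 2017.
- Bunch, Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28, 1974.
- Bürgisser, Karpinski, Lickteig. Some computational problems in linear algebra as hard as matrix multiplication. *Comput. Complexity* 1, 1991.
- Chen, Kyng, Liu, Peng, Probst Gutenberg, Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
- Chhaibi, Gratton, Vaiter. Faster computation of entropic optimal transport via stable low frequency modes. arXiv:2506.14780, 2025.
- Cohen, Mądry, Tsipras, Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
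- Cuturi. Sinkhorn distances. NeurIPS, 2013.
- Dereziński, Epperly, Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Grigoriev, Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. *Theoret. Comput. Sci.* 157, 1996.
- Liao, Chen, Wang, Bai, Jin, Wu. Fast Sinkhorn I: an $O(N)$ algorithm for the Wasserstein-1 metric. *Commun. Math. Sci.*, 2022.
- Lürwer-Brüggemeier, Ziegler. On faster integer calculations using non-arithmetic primitives. Unconventional Computation, 2008.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- Pan, Li, Dai, Yan. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.
- Richardson, Salvy, Shackell, van der Hoeven. Asymptotic expansions of exp-log functions. ISSAC, 1996.
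- Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.
- Spielman, Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC, 2004.
- Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
- X. Tang, Shavlovsky, Rahmanian, Tardini, Thekumparampil, Xiao, Ying. Accelerating Sinkhorn algorithm with sparse Newton iterations. ICLR, 2024. arXiv:2401.12253.
- Z. Tang, Qiu. Safe and sparse Newton method for entropic-regularized optimal transport. NeurIPS, 2024.
- Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Wu, Liang, Yang. PINS: proximal iterations with sparse Newton and Sinkhorn for optimal transport. arXiv:2502.03749, 2025.

## A Proof of Theorem 2

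We follow the program and expand each computed value as $t\to0^+$. To *shrink* means to replace $U$ by a smaller ball. This happens only finitely often.

### A.1 Independence

Ax (1971) proved the following. If analytic functions $f_1,\dots,f_l$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(f,e^f)$ has transcendence degree at least $l+\operatorname{rank}(\partial f_i/\partial a_j)$ over $\mathbb R$.

**Lemma 1.** *Let $\bar p_1,\dots,\bar p_k$ and $\bar w_1,\dots,\bar w_k$ be analytic on $U$. Suppose the $\bar p_i$ are $\mathbb Q$-linearly independent modulo constants, and all $\bar p_i$ and $e^{\bar p_i}$ are algebraic over $\mathbb R(a,\bar w)$. Then $\bar w_1,\dots,\bar w_k$ are algebraically independent over $\mathbb R(a)$.*

*Proof.* Let $d=\dim U$. Append functions $\theta_1a_1,\dots,\theta_da_d$ to the $\bar p_i$, choosing the real numbers $\theta_j$ to preserve independence. Each $\theta_j$ has only countably many values to avoid. Ax's theorem gives transcendence degree at least $k+2d$. Removing the $d$ functions $e^{\theta_ja_j}$ leaves at least $k+d$ for $\mathbb R(a,\bar p,e^{\bar p})$, and hence for $\mathbb R(a,\bar w)$. ∎

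### A.2 Expansions

We maintain two objects, both of which may grow.

- **(a)** A multiplicative group $\Gamma$ of positive functions, called *monomials*, closed under rational powers. For each $\gamma\ne1$, every ball in $U$ contains a ball throughout which $\gamma\to0$ or throughout which $\gamma\to\infty$.
- **(b)** Functions $w_1,\dots,w_k$ whose limits are analytic and algebraically independent over $\mathbb R(a)$.

Let $\mathcal A$ be the ring of germs, along the graph of $\bar w$, of analytic functions of $(a,W)$ that are algebraic over $\mathbb R(a,W)$. It is a domain. A nonzero element satisfies a polynomial equation over $\mathbb R[a,W]$ with nonzero constant term. So (b) implies:

> $(\ast)$ An element of $\mathcal A$ that vanishes on the graph is zero.

Also, the restriction of any element of $\mathcal A$ to the graph is algebraic over $\mathbb R(a,\bar w)$.

An *expansion* is an expression $\hat h=\gamma\,G(a,W,\mu)$ with the following ingredients:

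- $\gamma$ is a monomial;
- $\mu$ is a finite tuple of multiplicatively independent monomials tending to $0$ on $U$;
- $G(a,W,\sigma)$ is analytic near the graph times $\{0\}$, and its Taylor coefficients in $\sigma$ lie in $\mathcal A$.

It represents the function $h=\gamma\,G(a,w,\mu)$. We identify expansions that give the same formal sum of monomials with coefficients in $\mathcal A$.

An expansion is *bounded* if it can be written with $\gamma=1$. Its *constant term* is then $G(a,W,0)$. A *unit* is a bounded expansion whose constant term has no zero on the graph.

**Lemma 2.** *After shrinking:*

1. *Finitely many expansions can be written with a common tuple $\mu$, their prefactors being products of integer powers of the $\mu_i$. Sums and products of expansions are expansions.*
2. *A nonzero expansion is a monomial times a unit.*

*Proof.* We claim that finitely many monomials tending to $0$ are, after shrinking, products of nonnegative integer powers of independent monomials tending to $0$.

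Suppose the family has a multiplicative relation. Write it as $\nu_1\cdots\nu_i=\nu'_1\cdots\nu'_j$, where the factors are positive powers of $i+j$ different members. Neither side is empty, since every member tends to $0$. By (a), after shrinking, the initial subproducts of the two sides can be listed without repetition as $1=\pi_0,\pi_1,\dots,\pi_l$, with all consecutive ratios tending to $0$. Here $l\le i+j-1$, and every factor is a product of these ratios. Replace the $i+j$ members by the ratios, and repeat until the family is independent. Finally take roots to clear denominators. This proves the claim.

For part 1, apply the claim to all tuples involved, and to each nontrivial prefactor or its inverse. For a sum, also include the ratio of the two prefactors, oriented so that it tends to $0$, unless it equals $1$.

For part 2, let $\alpha_1,\dots,\alpha_l$ be the coordinatewise minimal exponents occurring in $G$. There are finitely many by Dickson's lemma. Group the terms as $G=\sum_j\sigma^{\alpha_j}G_j$, where each $G_j$ is analytic and has nonzero constant term. The monomials $\mu^{\alpha_j}$ are distinct, so after shrinking one of them dominates the rest. Factor it out, and apply the claim to $\mu$ and the resulting ratios. What remains is bounded with nonzero constant term. By $(\ast)$, it becomes a unit after one more shrinking. ∎

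By part 2, a function has at most one expansion. Moreover, after shrinking, a function with an expansion is either zero or of one fixed sign for small $t$.

To *freeze* finitely many expansions, write them with a common $\mu$ and replace $\mu$ by a tuple $\sigma$ of small positive numbers. Each expansion becomes an analytic function of $(a,W)$ near a chosen point of the graph. Each monomial becomes a constant.

### A.3 Chains

A *chain* of length $R$ is a sequence $\varphi_1,\dots,\varphi_R$ of analytic functions of $(a,W)$. Each $\varphi_j$ is the exponential or the logarithm of an affine combination of $a$, $W$ and $\varphi_1,\dots,\varphi_{j-1}$. The *span* of the chain consists of the affine combinations of $a$, $W$ and all the $\varphi_j$.

**Lemma 3.** *At any point, the cubic Taylor term of a function in the span has the form $\sum_{j\le R}l_j^2l_j'$. Here $l_j$ is the differential of the argument of $\varphi_j$, and $l'_j$ is a linear form. Each summand has border rank at most $2$.*

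*Proof.* Work with formal power series at the point, modulo the ideal $(l_1^2,\dots,l_R^2)$. If the argument of $\varphi_j$ is congruent to a constant plus $l_j$, then $\varphi_j$ is congruent to its own affine Taylor polynomial. By induction, the same holds for every function in the span. The ideal is homogeneous, so it contains the cubic term. Finally,
$$l^2l'=\lim_{\epsilon\to0}\frac{(l+\epsilon l')^3-l^3}{3\epsilon}.\qquad ∎$$

### A.4 Following the program

Using sign tests, replace each multiplication, division and power by at most three exponentials and logarithms. Every path then has at most $3S'$ instructions of unit cost, each an exponential or a logarithm. A *value* is an input or the result of an instruction already executed. Along with (a) and (b), we maintain four invariants.

- **(I1)** Every value has an expansion. For $\gamma\in\Gamma$, the function $\log\gamma$ is a linear combination of values and monomials.
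- **(I2)** There are as many functions $p_i$ as functions $w_i$. Each $p_i$ has a bounded expansion $\hat p_i$, and each $e^{p_i}$ has a unit expansion $Q_i$. The limits $\bar p_i$ are $\mathbb Q$-linearly independent modulo constants.
- **(I3)** There is a list of positive units $G_1,\dots,G_J$ that contains every $Q_i$. Let $g_j$ be the constant term of $G_j$. Put $\mathcal R_0=\mathbb R[a,W]$ and $\mathcal R_j=\mathcal R_{j-1}[g_j^q:q\in\mathbb Q]$. Then $g_j\in\mathcal R_{j-1}$. All coefficients of the $G_j$, of the $\hat p_i$ and of the expansions of values lie in $\mathcal R_J$.
- **(I4)** After freezing, the span of one chain contains the expansions of all values, all $\hat p_i$, and all $\log G_j$.

**Initialization.** Let $\Gamma$ be generated by the rational powers of $\lambda_0=1/t$ and of the iterated logarithms $\lambda_{j+1}=\log\lambda_j$, $j\ge0$. Then (a) and (I1) hold. Lemma 1 gives (b), and the hypotheses give (I2). The initial list consists of the $Q_i$, and the initial chain consists of their logarithms.

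**Free instructions.** Affine combinations preserve the invariants. At a sign test, shrink so that every $a\in U$ takes the same branch for small $t$.

In the remaining cases we meet a function $p$ with an analytic limit. Call it *dependent* if
$$\bar p=\kappa+\sum_iq_i\bar p_i\qquad\text{for some }\kappa\in\mathbb R,\ q_i\in\mathbb Q, \tag{2}$$
and *independent* otherwise.

**The instruction $\log h$.** The value $h$ is positive for small $t$. By Lemma 2, $\hat h=\gamma G$ with $G$ a positive unit. Append $G$ to the list and $\log G$ to the chain. Put $p=\log(h/\gamma)$, so that $\log h=\log\gamma+p$. By (I1), it suffices to expand $p$.

- If $p$ is dependent, the unit $e^{-\kappa}G\prod Q_i^{-q_i}$ has constant term $1$, by (2) and $(\ast)$. Its logarithm is therefore an expansion with coefficients in the new ring $\mathcal R_J$. Set
$$\hat p=\kappa+\sum q_i\hat p_i+\log\Big(e^{-\kappa}G\prod Q_i^{-q_i}\Big).$$
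This represents $p$. After freezing it equals $\log G+\sum q_i(\hat p_i-\log Q_i)$, which lies in the span.
- If $p$ is independent, set $p_{k+1}=w_{k+1}=p$. Take $\hat p=W_{k+1}$ and $Q_{k+1}=G$. Lemma 1 shows that (b) is preserved.

**The instruction $e^h$, first case.** Suppose there are $\gamma\in\Gamma$ and a ball on which $p=h-\log\gamma$ has a bounded expansion. Shrink to that ball. By (I1) and (I4), $\hat p$ lies in the span after freezing.

- If $p$ is dependent, $Z=\hat p-\kappa-\sum q_i\hat p_i$ has constant term $0$, by (2) and $(\ast)$. Then $e^h$ has the expansion
$$\gamma\,e^\kappa e^Z\prod Q_i^{q_i},$$
whose coefficients lie in $\mathcal R_J$. After freezing, this is a constant multiple of $\exp(Z+\sum q_i\log Q_i)$. Append that function to the chain.
- If $p$ is independent, set $p_{k+1}=p$, $w_{k+1}=e^p$ and $Q_{k+1}=W_{k+1}$. Lemma 1 shows that (b) is preserved. The expansion of $e^h$ is $\gamma W_{k+1}$. Append $W_{k+1}$ to the list and its logarithm to the chain.

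**The instruction $e^h$, second case.** Suppose there is no such $\gamma$ and ball. Fix any $\gamma\in\Gamma$ and any ball in $U$. By Lemma 2 and (a), on some smaller ball $h-\log\gamma$ is a unit times a monomial tending to $\infty$. Thus $e^h/\gamma$ tends to $0$ throughout that ball, or to $\infty$ throughout it.

It follows that (a) still holds after $e^h$ and its rational powers are adjoined to $\Gamma$. The new value is itself a monomial, and its logarithm is the value $h$. The list and the chain do not change.

**Conclusion.** Each instruction adds at most one function to the chain. With $k$ again denoting its initial value, the final length is at most $R=k+3S'$.

Let $h$ be the output. The function $h-F(a,w)$ has an expansion and tends to $0$. By Lemma 2, it is zero or a unit times a monomial tending to $0$. Hence $\hat h$ is bounded with constant term $F$. By (I3), $F\in\mathcal R_J$, so $g_1,\dots,g_J$ is a tower for $F$.

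Freeze all expansions. By (I4) and Lemma 3, $\nabla^3\sum q_j\log G_j$ has border rank at most $2R$ for every small positive $\sigma$. Letting $\sigma\to0$ gives the same bound for $\nabla^3\sum q_j\log g_j$ on an open set. The equations of border rank then hold identically in $\mathcal A$. This proves part 1.

For part 2, apply Lemma 3 to $\hat h$. For $k_0$ of the initial chain members, $l_j$ is the differential of a coordinate of $W$. Their summands $l_j^2l_j'$ contribute nothing to the block $\partial_W\partial_a\partial_a$. That block therefore has border rank at most $2(R-k_0)$. Let $\sigma\to0$ again. ∎

## B Proof of Theorem 3

We examine the tower near a symmetric matrix whose pivots have $N$ different orders of magnitude.

Let $L$ be a unit lower triangular $N\times N$ matrix with indeterminate entries, and let $s'$ be a new copy of the tuple $s$. Let $\Omega_0$ be an algebraic closure of $\mathbb R(s',L)$. For $i=1,\dots,N+1$, let $\Omega_i=\Omega_{i-1}\{d_i\}$, where braces denote Puiseux series. These fields are algebraically closed. Write
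$$\Omega=\Omega_{N+1},\qquad\tau=d_{N+1},\qquad D=\operatorname{diag}(d_1,\dots,d_N),\qquad A=LDL^\top .$$

The coordinates of $\iota(A)+\tau s'$ are algebraically independent over $\mathbb R$. So $s\mapsto\iota(A)+\tau s'$ extends to an embedding of the algebraic closure of $\mathbb R(s)$ in $\Omega$, and we regard the tower as lying in $\Omega$. Since $(A^{-1})_{NN}=1/d_N$,
$$F=2/d_N+O(\tau). \tag{3}$$

For $g\ne0$, take the lowest term in $\tau$, then the lowest term of its coefficient in $d_N$, and so on down to $d_1$. Let $\alpha_i(g)$ be the resulting exponent of $d_i$. This defines a valuation with residue field $\Omega_0$. In it, $d_i/d_j$ is infinitesimal whenever $i>j$.

### B.1 Every scale occurs in the tower

**Lemma 4.** *For every $i\le N$ there is a $j$ with $\alpha_i(g_j)\ne0$.*

*Proof.* Call a nonzero element of a subring of $\Omega$ *good* if the subring contains every determination of each of its rational powers. Let $\mathcal B$ be a ring containing the algebraic numbers. By the binomial series, an element of $\mathcal B\{d\}$ is good whenever its lowest coefficient is good in $\mathcal B$.

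*The case $i=N$.* The ring $\mathcal T=\Omega_{N-1}[[d_N]]\{\tau\}$ contains $\mathcal R_0$. Any $g\in\mathcal T$ with $\alpha_N(g)=0$ is good. If all $\alpha_N(g_j)$ were zero, induction on $j$ would give $\mathcal R_J\subset\mathcal T$. This contradicts (3).

*The case $i<N$.* It suffices to show that if all $\alpha_i(g_j)$ vanish, then so do all $\alpha_{i+1}(g_j)$. Put $\xi=L_{i+1,i}$ and $L'=L(I-\xi e_{i+1}e_i^\top)$. Then $L'_{i+1,i}=0$, the element $\xi$ is transcendental over $\mathbb R(s',L')$, and
$$A=L'\operatorname{diag}(d_1,\dots,d_{i-1},Z,d_{i+2},\dots,d_N)L'^\top,\qquad Z=\begin{bmatrix}d_i&\xi d_i\\ \xi d_i&\xi^2d_i+d_{i+1}\end{bmatrix}.$$
Let $\mathbb K=\overline{\mathbb R(s',L')}\{d_1\}\cdots\{d_{i-1}\}$. This field is algebraically closed and does not contain $\xi$. Let $\mathcal B$ be the image of $\mathbb K[[Z_{11},Z_{12},Z_{22}]]$ in $\Omega_{i+1}$, and put
$$\mathcal T=\mathcal B\{d_{i+2}\}\cdots\{d_{N+1}\}.$$
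This ring contains $\mathcal R_0$.

Take a nonzero $g\in\mathcal T$. Let $G(Z)\in\mathcal B$ be its lowest coefficient with respect to $d_{N+1},\dots,d_{i+2}$. Write $G=(\det Z)^eG'$, where $\det Z$ does not divide $G'$. We have $\det Z=d_id_{i+1}$.

At $d_{i+1}=0$, the entries of $Z$ are $d_i(1,\xi,\xi^2)$. A form over $\mathbb K$ vanishes at $(1,\xi,\xi^2)$ exactly when $\det Z$ divides it. Let $e'$ be the least degree of a homogeneous component of $G'$ that $\det Z$ does not divide. Then
$$\alpha_{i+1}(g)=e,\qquad\alpha_i(g)=e+e' .$$

If $\alpha_i(g)=0$, then $e=e'=0$. In that case $G(0)\ne0$, so $g$ is good, and $\alpha_{i+1}(g)=0$. Induction on $j$ now gives $\mathcal R_j\subset\mathcal T$ and $\alpha_{i+1}(g_j)=0$ for all $j$. ∎

Finitely many proper subspaces do not cover $\mathbb Q^J$. So there are integers $q_j$ for which $g=\prod g_j^{q_j}$ satisfies
$$\alpha_i:=\alpha_i(g)\neq0\qquad\text{for all }i\le N. \tag{4}$$
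By hypothesis, $\nabla^3\log g$ has border rank at most $R$.

### B.2 Extracting the matrix product

Let $X$ be a symmetric matrix of new indeterminates. Factor $I+X=L_XD_XL_X^\top$ over $\mathbb Q[[X]]$, with $L_X$ unit lower triangular and $D_X$ diagonal. Then
$$A+LD^{1/2}XD^{1/2}L^\top=\tilde L\,(DD_X)\,\tilde L^\top,\qquad \tilde L=LD^{1/2}L_XD^{-1/2}. \tag{5}$$
Every coefficient of $\tilde L-L$ is infinitesimal, because each of its terms contains a factor $(d_i/d_j)^{1/2}$ with $i>j$.

The derivations $\partial/\partial L_{ij}$ and $d_i\,\partial/\partial d_i$ act termwise on $\Omega$. They commute and do not lower the valuation. Their joint Taylor series, with increments $(\tilde L-L)_{ij}$ and $\log(D_X)_{ii}$, defines a ring homomorphism $T:\Omega\to\Omega[[X]]$. It sends $L$ to $\tilde L$ and $D$ to $DD_X$, and it fixes $s'$ and $\tau$.

In $Tg/g$, every term involving $\tilde L-L$ has infinitesimal coefficients. The derivation $d_i\,\partial/\partial d_i$ multiplies the leading term of $g$ by $\alpha_i$. Thus $Tg/g$ has coefficients in the valuation ring, and modulo infinitesimals
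$$\log\frac{Tg}{g}\equiv\sum_{i\le N}\alpha_i\log(D_X)_{ii}. \tag{6}$$

Let $\iota_0$ be the linear part of $\iota$. By (5),
$$Ts=s+\iota_0(LD^{1/2}XD^{1/2}L^\top).$$
Simple roots lift uniquely to $\Omega[[X]]$. Hence, on every algebraic function of $s$, the map $T$ is the ordinary Taylor expansion along this increment, which is linear in $X$. The cubic part of $\log(Tg/g)$ is therefore obtained from $\nabla^3\log g$ by a linear substitution. It has border rank at most $R$, and so does its residue, the cubic part of the right side of (6).

Let $X_{[i]}$ be the leading $i\times i$ block of $X$. Then $(D_X)_{ii}=\det(I+X_{[i]})/\det(I+X_{[i-1]})$, and the cubic part of $\log\det(I+X_{[i]})$ is $\frac13\operatorname{tr}X_{[i]}^3$. So the cubic part of the right side of (6) is
$$\frac13\sum_{i,j,l}\alpha_{\max(i,j,l)}X_{ij}X_{jl}X_{li}.$$

Let $m=\lfloor N/3\rfloor$, and take three consecutive blocks $I_1<I_2<I_3$ of $m$ indices each. Set to zero every entry of $X$ that does not join two different blocks. The form becomes
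$$2\sum_{i\in I_1,\ j\in I_2,\ l\in I_3}\alpha_lX_{ij}X_{jl}X_{li}.$$
By (4), the factors $\alpha_l$ can be absorbed into the variables $X_{li}$. Restrict the three arguments of the associated trilinear form to the three groups of variables. The result is a nonzero multiple of the tensor of $m\times m$ matrix multiplication. Hence $R\ge m^\omega$. ∎
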